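\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\allowdisplaybreaks

\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{Rejecting Measurement Disturbances of Unknown Spectrum at the Optimal Rate in Distributed Least Squares Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed least squares when the measurements carry persistent disturbances. Tang, Zhang, Li, and Wang obtained exponential convergence on weight-balanced digraphs when each disturbance is a sum of a known number of sinusoids. We give one solver that uses no information about the disturbance and works on every strongly connected digraph without tuning. For any finite number of sinusoids, it finds the exact solution in finite time. For any bounded disturbance with no spectrum in $(-\Omega,\Omega)$, its error is at most $e^{-(\Omega/2-o(1))t}$, although $\Omega$ is unknown. No algorithm has a larger exponent on this class, and no linear algorithm of bounded gain achieves a fixed fraction of it for all $\Omega$. The solver also has finite gains against unstructured noise. Its memory grows arbitrarily slowly with time. A version with three scalar states per measurement still rejects all these disturbances exponentially fast.
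\end{abstract}

\section{Introduction}\label{sec:intro}

The object of this paper is the linear system
\begin{align}\label{eq:main}
z=Hy
\end{align}
with $H\in\R^{M\times m}$, $z\in\R^M$, and unknown $y\in\R^m$. Its rows are spread over a network, and each node sees its part of $z$ only through a persistent additive disturbance. We ask how much the nodes must know about the disturbance to recover the least squares solution, and how fast they can recover it.

{\em Literature review}: For exact data, distributed solvers are well developed. They include the projection method of \cite{mou}, the primal-dual flow of \cite{liu}, and the algorithms for unbalanced digraphs in \cite{yang,srivastava}. The discrete-time method of \cite{yang} also has a finite-time variant. Sinusoids of unknown frequency in the actuator channel of a distributed optimizer were treated in \cite{wang}.

The closest work is that of Tang, Zhang, Li, and Wang \cite{tang}, who posed the problem with disturbances in the measurements. Their Theorem 1 gives exponential convergence, at an unspecified rate, when the digraph is strongly connected and weight-balanced and each disturbance is a sum of a known number of sinusoids. The order of their solver grows with this number, and its gains are computed from global spectral data. The revised version of \cite{tang} also uses known bounds on the frequencies and on their separation. A periodic disturbance with infinitely many harmonics, such as a square wave, is outside that theorem.

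Several centralized methods bear on the problem. Finite-time estimators are available for a given number of sinusoids \cite{pin,vediakova}. Exosystems of unknown order appear in output regulation \cite{marino}. Recently, Li and Weiss \cite{liweiss} identified an unknown finite number of frequencies in a known band from growing blocks of noisy data, and obtained asymptotic regulation. Weighted Birkhoff averages recover the mean of a smooth Diophantine quasiperiodic signal faster than any power of time \cite{das}; see \cite{tong} for optimal rates and \cite{ruth} for weights learned from data. However, a compactly supported weight of fixed shape cannot have an exponentially decaying Fourier transform. If a gap $(-\Omega,\Omega)$ in the spectrum is {\em known}, one can do better. The Dolph--Chebyshev and Kaiser windows \cite{dolph,maas,kaiser} of length $t$ attenuate all frequencies outside the gap by about $e^{-\Omega t/2}$. Bounded signals with such a gap were studied by Logan \cite{logan}.

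{\em Statement of contributions}: We improve Theorem 1 of \cite{tang} as follows.
\begin{itemize}
\item Every bounded disturbance with a spectral gap is rejected exponentially fast, with no knowledge of the disturbance. The spectrum may be infinite or continuous. Three scalar states per measurement suffice.
\item With arbitrarily slowly growing memory, a single solver attains the exponent $\Omega/2$ for all gaps $\Omega$ at once. This exponent does not depend on the network or on $H$. For the disturbances of \cite{tang}, the same solver is exact in finite time, without knowing the number of sinusoids.
\item The exponent $\Omega/2$ is optimal among all algorithms, and without a gap no rate can be guaranteed. Linear algorithms obey a sharp integral constraint that prevents them from adapting to $\Omega$.
\end{itemize}
The solver needs neither weight balance nor global gain conditions. It retains the finite-energy bound of \cite{tang} and also tolerates persistent noise. In exchange, it is time-varying, and each node must know its out-degree.

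{\em Organization}: Section \ref{sec:form} states the problem and Section \ref{sec:alg} builds the solver. Section \ref{sec:sol} proves convergence, robustness, and optimality. Section \ref{sec:ex} evaluates the rates on an example, and Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:form}

Let ${\rm rank}(H)=m$. The least squares solution of \eqref{eq:main} is $y^*=H^\dagger z$ with $H^\dagger=(H^\top H)^{-1}H^\top$. There are $N$ nodes, which communicate over a weighted digraph $\G$ (see Appendix \ref{app:graph}). Node $i$ holds a block $H_i$ of rows of $H$, knows the time $t$, and measures
\begin{align}\label{eq:meas}
\tilde z_i(t)=z_i+\e_i(t)+w_i(t),\qquad t\ge0.
\end{align}
Here $z_i$ is the corresponding block of $z$ and $\e_i$ is the disturbance to be rejected. The unstructured noise $w_i$ is measurable and locally bounded. Symbols without a node index denote stacked vectors. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\F f(\w)=\int f(s)e^{\ii\w s}\dd s$.

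\begin{prob}\label{prob}
Find a distributed update law that uses no information about $\e$ and no global parameter of $\G$ or $H$, such that, for $w=0$ and any initial state, the estimate $x_i(t)$ of each node is bounded and tends to $y^*$ as fast as possible.
\end{prob}

For $\Omega,A>0$, let $\D(\Omega,A)$ be the set of measurable functions $\e:\R\to[-A,A]$ with no spectrum in $(-\Omega,\Omega)$. This means that $\int\e f=0$ for every Schwartz function $f$ such that $\F f$ has compact support in $(-\Omega,\Omega)$. The set $\D(\Omega,A)$ is invariant under time shifts.

\begin{ass}\label{ass:graph}
The digraph $\G$ is strongly connected, and each node $i$ knows its weighted out-degree $d_i^{\rm out}$.
\end{ass}

\begin{ass}\label{ass:dist}
Each component of $\e$ belongs to $\D(\Omega,A)$ for some unknown $\Omega,A>0$.
\end{ass}

Both assumptions are weaker than those of \cite{tang}. On a weight-balanced digraph the out-degree equals the in-degree, which is known locally. A finite sum of sinusoids with positive frequencies satisfies Assumption \ref{ass:dist} with $\Omega$ equal to its lowest frequency. A bounded zero-mean signal of period $T$ satisfies it with $\Omega=2\pi/T$.

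\section{Algorithm Design}\label{sec:alg}

We first give a network flow that solves the problem in finite time for constant data. We then build a local estimator of $z$ from a frequency identifier and a bank of averaging windows. The identifier affects the estimator only through a probability measure, so wrong frequency estimates do no harm.

\subsection{Distributed solver with accurate measurements}

Suppose that node $i$ holds a constant vector $\hat z_i$. It keeps and transmits two states $x_i,v_i\in\R^m$ and computes
\begin{align*}
e_i&=\textstyle\sum_j a_{ij}(x_i-x_j),\\
g_i&=H_i^\top(H_ix_i-\hat z_i)-d_i^{\rm out}v_i+\textstyle\sum_j a_{ij}v_j .
\end{align*}
For $0<\alpha\le1/2$, let $\phi_\alpha(s)=s+|s|^{1-\alpha^2}{\rm sgn}(s)$, applied componentwise to vectors. Consider the flow
\begin{align}\label{alg:flow}
\dot x_i=-\phi_\alpha(e_i)-\alpha\phi_\alpha(g_i),\qquad \dot v_i=\phi_\alpha(g_i).
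\end{align}
Its right-hand side is continuous and $|\phi_\alpha(s)|\le2|s|+1$, so solutions exist for all time. Our statements hold for every solution. The following lemma is proved in Appendix \ref{app:flow}.

\begin{lem}\label{lem:flow}
Suppose Assumption \ref{ass:graph} holds. There are a seminorm $R=R(x,v,\hat z)$ and constants $\alpha^*,c,C>0$, all depending only on $\G$ and $H$, such that $|x_i-H^\dagger\hat z|\le CR$ for every $i$. Moreover, if $\alpha\le\alpha^*$, then along \eqref{alg:flow}
\begin{align*}
&R(t)\le e^{-c\alpha t}R(0),\qquad \int_0^\infty|\dot v|\dd t\le \frac{C}{\alpha}R(0),\\
&R(t)=0\quad\text{for all } t\ge\frac{\ln(2+R(0))}{c\alpha^3}.
\end{align*}
\end{lem}

\begin{rem}
The use of two Laplacians comes from push-pull methods \cite{pu}. Obtaining finite-time stability from a power close to one is an idea of Bhat and Bernstein \cite{bhat}. Since $R$ does not depend on $\alpha$, we can let $\alpha$ decrease slowly and need not know $\alpha^*$.
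\end{rem}

\subsection{Frequency identifier}

The estimate of $z$ is renewed at times $t_k$, $k\ge1$. A {\em schedule} consists of nondecreasing integer sequences $n_k\ge1$ and $q_k\ge0$, together with the times
\begin{align*}
t_0=16,\qquad t_{k+1}=t_k+\Delta_k,\qquad \Delta_k=t_k/n_k,
\end{align*}
such that $(n_k+q_k)/\ln t_k$ is bounded. Put $n=\lim n_k$ and $q=\lim q_k$. Constant sequences are allowed. So is $n_k=q_k=\lceil\ln\ln t_k\rceil$, for which $n=q=\infty$. Every schedule satisfies $t_k\to\infty$, $t_{k+1}\le2t_k$, and
\begin{align}\label{eq:sched}
\Delta_{k+1}\le2\Delta_k,\quad \frac1{\Delta_k}=O\Big(\frac{\ln t_k}{t_k}\Big),\quad \sum_k\frac{\Delta_k}{t_k^{3/2}}<\infty .
\end{align}
The last bound follows by comparison with $\int_1^\infty t^{-3/2}\dd t$.

The $k$th estimate uses the data on $[s_k,t_k]$, where $s_k=t_k/(n_k+1)\to\infty$. Each component of \eqref{eq:meas} is processed separately by its node. We write it as $u(t)=\bar u+\e(t)+w(t)$, with $\bar u$ the corresponding entry of $z$.

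Suppose $q_k\ge1$ and let $h=1/(4q_k\ln t_k)$. Before time $s_k+1$, the node forms the differences
\[
b_l=u(s_k+(l+1)h)-u(s_k+lh),\qquad 0\le l<4q_k .
\]
As in Prony's method, it computes the minimum-norm least squares solution $(c_j)$ of
\begin{align}\label{eq:prony}
b_{l+2q_k}+\sum_{j=0}^{2q_k-1}c_jb_{l+j}=0,\qquad 0\le l<2q_k .
\end{align}
The real polynomial $p(\zeta)=\zeta^{2q_k}+\sum_jc_j\zeta^j$ has at most $q_k$ roots in the open upper half-plane. Each gives a candidate frequency $\hat\w=(\arg\zeta)/h$, which is kept if $\hat\w\ge\pi q_k/\sqrt{t_k}$.

For each kept candidate, take the measure with mass $1/2$ at $0$ and at $\pi/\hat\w$. Let $\nu_k$ be the convolution of these measures. If no candidate is kept or $q_k=0$, let $\nu_k$ be the unit mass at $0$. These half-period delays are the notch filters of input shaping \cite{smith,singer}.

\begin{lem}\label{lem:id}
For any input, $\nu_k$ is a probability measure on $[0,\sqrt{t_k}]$. If $w=0$ and $\e$ is a finite sum of at most $q$ sinusoids with positive frequencies, then for all large $k$,
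\[
\int\e(t+s)\dd\nu_k(s)=0\qquad\text{for all }t .
\]
\end{lem}
\pb
There are at most $q_k$ delays, each at most $\sqrt{t_k}/q_k$. This gives the first claim.

For the second, we may assume $\e\ne0$. Let $\e$ have $f$ distinct frequencies with nonzero amplitudes. For large $k$ we have $f\le q_k$, and each frequency $\w$ lies in $[\pi q_k/\sqrt{t_k},\pi/h)$. Then $b_l=\sum_{r=1}^{2f}B_r\zeta_r^l$, where the $\zeta_r=e^{\pm\ii\w h}$ are distinct and $B_r\ne0$. The polynomial $\zeta^{2q_k-2f}\prod_r(\zeta-\zeta_r)$ shows that \eqref{eq:prony} is consistent. Hence the computed polynomial satisfies $\sum_rB_rp(\zeta_r)\zeta_r^l=0$ for $0\le l<2f$. The Vandermonde matrix is invertible, so $p(\zeta_r)=0$ for every $r$. Thus each true frequency $\w$ is a kept candidate, and $\int e^{\ii\w s}\dd\nu_k(s)$ contains the factor $(1+e^{\ii\pi})/2=0$.
\pe

\subsection{Distributed solvers with disturbance rejection}

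For $\tau,\beta>0$, the Kaiser window is
\[
K_{\tau,\beta}(s)=\frac{\beta I_0(\beta\sqrt{\tau^2-s^2})}{2\sinh\beta\tau},\qquad |s|\le\tau,
\]
and zero elsewhere, where $I_0$ is the modified Bessel function. It is a probability density, and by \cite{kaiser},
\begin{align}\label{eq:kaiser}
\F K_{\tau,\beta}(\w)=\frac{G(\w)}{G(0)},\quad G(\w)=\frac{\sinh(\tau\sqrt{\beta^2-\w^2})}{\sqrt{\beta^2-\w^2}} .
\end{align}
Put $\rho(\beta,b)=\beta-\sqrt{\max\{\beta^2-b^2,0\}}$. This is positive for all $b>0$ and equals $\beta$ when $\beta\le b$. The next lemma is proved in Appendix \ref{app:win}.

\begin{lem}\label{lem:win}
Let $0<b<\Omega$. There is $C_0=C_0(b,\Omega)$ such that, for all $\e\in\D(\Omega,A)$, $t,t'\in\R$, $\beta>0$, and $\tau\ge1$,
\begin{align}
\Big|\int_t^{t'}\e(s)\dd s\Big|&\le C_0A,\label{eq:box}\\
\Big|\int K_{\tau,\beta}(s)\e(t+s)\dd s\Big|&\le C_0A(1+\beta)^3\tau^3e^{-\rho(\beta,b)\tau}.\label{eq:win}
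\end{align}
\end{lem}

The best choice of $\beta$ is close to the unknown $\Omega$, so we run several windows. For $k\ge1$, let
\[
\tau_k=\tfrac12(t_k-s_k-1-\sqrt{t_k})\ge\tfrac32 .
\]
For $1\le j\le n_k^2$, let $\beta_j=j/n_k$ and
\[
W_j(t)=\int K_{\tau_k,\beta_j}(t-s_k-1-\tau_k-s)\dd\nu_k(s).
\]
By Lemma \ref{lem:id}, $W_j$ is a probability density on $[s_k+1,t_k]$. In particular, it is known before it is needed. Define averages $Z_j$ and tolerances $\delta_j$ by
\begin{align*}
Z_0&=\frac1{\Delta_{k-1}}\int_{t_{k-1}}^{t_k}u\dd t,&\delta_0&=t_k^{-3/4},\\
Z_j&=\int_{s_k+1}^{t_k}W_ju\dd t,&\delta_j&=\tau_k^4e^{-\beta_j\tau_k}\quad(j\ge1).
\end{align*}
Each average takes one scalar integrator. Let $\mathcal P_j$ be the projection of $\R$ onto $[Z_j-\delta_j,Z_j+\delta_j]$. The $k$th estimate of $\bar u$ is
\begin{align}\label{alg:est}
(\mathcal P_0\circ\mathcal P_1\circ\dots\circ\mathcal P_{n_k^2})(Z_{n_k^2}).
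\end{align}
This is a deterministic variant of Lepski's method \cite{lepski} and of the intersection of confidence intervals \cite{gn}. The windows that assume least about the gap are applied last.

Collect the estimates \eqref{alg:est} in $\hat z^k\in\R^M$, and let $\hat z^0$ be arbitrary. Put $\mathcal I_0=[0,t_1)$ and $\mathcal I_k=[t_k,t_{k+1})$ for $k\ge1$. The complete solver is the flow \eqref{alg:flow} with
\begin{align}\label{alg:full}
\hat z=\hat z^k,\qquad\alpha=\alpha_k=1/\ln t_k\qquad\text{on }\mathcal I_k .
\end{align}
The states $x$ and $v$ are never reset.

To state its rate, let $\lambda_\infty(\Omega)=\Omega/2$. For finite $n$, let
\begin{align}\label{eq:rate}
\lambda_n(\Omega)=\frac12\Big(\frac n{n+1}\Big)^3\rho_n(\Omega).
\end{align}
Here $\rho_n(\Omega)$ is the largest of $1/n,2/n,\dots,n$ that is smaller than $\Omega$, and $\rho_n(\Omega)=n\Omega^2/2$ if there is none. Thus $\lambda_n(\Omega)$ is always positive and tends to $\Omega/2$ as $n\to\infty$.

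\begin{lem}\label{lem:est}
Let $\eta_k=|\hat z^k-z|_\infty$. For every $k\ge1$,
\begin{align}\label{eq:guard}
\eta_k\le t_k^{-3/4}+\frac1{\Delta_{k-1}}\Big|\int_{t_{k-1}}^{t_k}(\e+w)\dd t\Big|_\infty .
\end{align}
Under Assumption \ref{ass:dist}, the following also hold.

(a) For $0<\lambda<\lambda_n(\Omega)$ there is $k_1$, depending only on $\lambda$, $\Omega$, $A$, and the schedule, such that
\[
\eta_k\le\sup_{[s_k,t_k]}|w|_\infty+e^{-\lambda t_{k+2}}\qquad(k\ge k_1).
\]

(b) If $w=0$ and each component of $\e$ is a finite sum of at most $q$ sinusoids, then $\eta_k=0$ for all large $k$.
\end{lem}
\pb
We work in one component. The last projection in \eqref{alg:est} gives \eqref{eq:guard}.

(a) Fix $b\in(0,\Omega)$ and let $\bar w_k=\sup_{[s_k,t_k]}|w|$. Let $j^*$ be the largest $j\in\{1,\dots,n_k^2\}$ with $\beta_j\le b$, or $j^*=1$ if there is none. For $1\le j\le j^*$ we have $\beta_j\le\max\{1,\Omega\}$. The density $W_j$ is a mixture of shifts of $K_{\tau_k,\beta_j}$, whatever the identifier returns. Since $\tau_k\to\infty$, \eqref{eq:win} gives, for large $k$,
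\[
|Z_j-\bar u|\le\bar w_k+\tau_k^4e^{-\rho(\beta_j,b)\tau_k}\qquad(1\le j\le j^*).
\]
For $j<j^*$ the right-hand side equals $\bar w_k+\delta_j$. By \eqref{eq:box} and \eqref{eq:sched}, we also have $|Z_0-\bar u|\le\bar w_k+\delta_0$ for large $k$. The thresholds on $k$ depend only on $b$, $\Omega$, $A$, and the schedule.

Put $\varrho_k=\rho(\beta_{j^*},b)\le\beta_{j^*}$. Let $\mathcal J$ be the closed interval with center $\bar u$ and radius $\bar w_k+2\tau_k^4e^{-\varrho_k\tau_k}$. The range of $\mathcal P_{j^*}$ lies in $\mathcal J$. For $0\le j<j^*$, the range of $\mathcal P_j$ meets $\mathcal J$, so $\mathcal P_j$ maps $\mathcal J$ into itself. Hence the estimate \eqref{alg:est} lies in $\mathcal J$.

It remains to choose $b$ so that $\liminf\varrho_k\tau_k/t_{k+2}>\lambda$. If $n=\infty$, then $\varrho_k\to b$ and $\tau_k/t_{k+2}\to1/2$, so any $b\in(2\lambda,\Omega)$ works. If $n$ is finite, then $\tau_k/t_{k+2}\to\frac12(\frac n{n+1})^3$. For $\Omega>1/n$, take $b=\rho_n(\Omega)$, so that $\varrho_k=\rho_n(\Omega)$ for large $k$. For $\Omega\le1/n$, we have $\rho(1/n,\Omega)>n\Omega^2/2$, so any $b$ close enough to $\Omega$ works.

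(b) By Lemma \ref{lem:id}, $Z_j=\bar u$ for all $j\ge1$ when $k$ is large. Also $|Z_0-\bar u|\le\delta_0$ for large $k$. Then every projection in \eqref{alg:est} fixes $\bar u$.
\pe

\begin{rem}\label{rem:mem}
For $n_k\equiv1$ and $q_k\equiv0$, we have $s_k=t_{k-1}$. Each measurement then needs two integrators and one held value.

In general, the estimates in progress at time $t$ are those with $s_k\le t\le t_k$. Let $k$ be the largest such index. Their end times lie in $[t,(n_k+1)t]$ and are at least $t/n_k$ apart, so there are at most $n_k^2+1$ of them. Hence $O(n_k^4+n_k^2q_k)$ scalars are stored per measurement. Since $t_k\le t^2$ for large $t$, a schedule with $n=q=\infty$ can make this number grow as slowly as desired. Messages always have dimension $2m$.
\end{rem}

\section{Solvability analysis}\label{sec:sol}

We first prove convergence, then robustness, and finally two limits on what other solvers can achieve. In the first two proofs, $C$ denotes constants that depend only on $\G$, $H$, and the schedule. The main result is the following.

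\begin{thm}\label{thm:main}
Suppose Assumptions \ref{ass:graph} and \ref{ass:dist} hold and $w=0$. For any schedule and any $x(0)$, $v(0)$, $\hat z^0$, the states $x$ and $v$ of the solver \eqref{alg:flow}, \eqref{alg:full} are bounded, and the following hold.

(i) For every $\lambda\in(0,\lambda_n(\Omega))$ there is $C_\lambda$ such that
\[
|x_i(t)-y^*|\le C_\lambda e^{-\lambda t}\qquad\text{for all }i\text{ and }t\ge0 .
\]
The constant $C_\lambda$ depends on $\e$ only through $\Omega$ and $A$.

(ii) If each component of $\e$ is a finite sum of at most $q$ sinusoids, there is $T<\infty$ such that $x_i(t)=y^*$ for all $i$ and $t\ge T$.

In particular, if $n=q=\infty$, then (i) holds for every $\lambda<\Omega/2$, and (ii) holds for every finite number of sinusoids.
\end{thm}
\pb
By \eqref{eq:sched}, $\alpha_k\to0$ and $\alpha_k^3\Delta_k\to\infty$. Choose $k_0\ge1$ such that $\alpha_k\le\alpha^*$ and $e^{-c\alpha_k\Delta_k}\le1/2$ for $k\ge k_0$. Let $R_k=R(x(t_k),v(t_k),\hat z^k)$. The linear growth of $\phi_\alpha$ and Gronwall's inequality give
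\begin{multline}\label{eq:early}
\sup_{t\le t_{k_0}}|(x,v)|+R_{k_0}\\
\le C\Big(1+|z|+|(x(0),v(0))|+\max_{k\le k_0}\eta_k\Big).
\end{multline}
For $k\ge k_0$, Lemma \ref{lem:flow} applies on $\mathcal I_k$. Since $R$ is a seminorm, the update at $t_{k+1}$ changes it by at most $C(\eta_k+\eta_{k+1})$. Therefore
\begin{align}
R_{k+1}&\le\tfrac12R_k+C(\eta_k+\eta_{k+1}),\label{eq:rec}\\
|x_i(t)-y^*|&\le C(R_k+\eta_k)\qquad(t\in\mathcal I_k).\label{eq:err}
\end{align}

Suppose that $(\eta_k)$ is bounded. Then $(R_k)$ and $x$ are bounded by \eqref{eq:early}--\eqref{eq:err}. Hence there is $k_2\ge k_0$ such that $\ln(2+R_k)<c\alpha_k^3\Delta_k$ for $k\ge k_2$. For these $k$, the seminorm reaches zero before $t_{k+1}$. It follows that, for $k>k_2$,
\begin{align}
&x_i(t_k)=H^\dagger\hat z^{k-1},\qquad R_k\le C(\eta_{k-1}+\eta_k),\label{eq:exact}\\
&|x_i(t)-y^*|\le C(\eta_{k-1}+\eta_k)\qquad(t\in\mathcal I_k).\label{eq:track}
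\end{align}
So far we have used neither Assumption \ref{ass:dist} nor $w=0$.

Under these hypotheses, \eqref{eq:guard} gives $\eta_k\le1+A$ for $k\ge1$. Thus $k_2$ and the bound on $x$ depend on $\e$ only through $A$. For $k>\max\{k_1,k_2\}$ and $t\in\mathcal I_k$, Lemma \ref{lem:est}(a) and \eqref{eq:track} give
\[
|x_i(t)-y^*|\le2Ce^{-\lambda t_{k+1}}\le2Ce^{-\lambda t}.
\]
Enlarging the constant to cover earlier times proves (i). Lemma \ref{lem:est}(b) and \eqref{eq:track} prove (ii). Finally, Lemma \ref{lem:flow} gives $\int_{t_{k_0}}^\infty|\dot v|\dd t\le C\sum_{k\ge k_0}R_k\ln t_k$. This is finite by \eqref{eq:exact} and Lemma \ref{lem:est}(a), so $v$ converges.
\pe

\begin{rem}
In the setting of \cite{tang} the numbers of sinusoids are known. Take $n_k\equiv1$ and let $q_k$ be any constant upper bound on them. The solver then has fixed dimension and converges in finite time.

Part (ii) presupposes that \eqref{eq:prony} and the roots of $p$ are computed exactly. Part (i) and Theorem \ref{thm:robust} below do not, since they hold for arbitrary probability measures $\nu_k$ on $[0,\sqrt{t_k}]$.

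By \eqref{eq:guard} and \eqref{eq:track}, convergence without a rate needs no gap. It holds whenever the averages of $\e+w$ over $[t_{k-1},t_k]$ tend to zero. This includes every uniformly almost periodic disturbance of mean zero.
\end{rem}

We now allow unstructured noise. The first part of the next theorem extends the finite-energy bound in Theorem 2 of \cite{tang} to the present assumptions.

\begin{thm}\label{thm:robust}
Suppose Assumptions \ref{ass:graph} and \ref{ass:dist} hold. There is $\gamma$, depending only on $\G$, $H$, and the schedule, such that the following hold for any initial state.

(i) If $w$ is square integrable, then $x_i(t)\to y^*$, $v(t)$ converges, and
\[
\int_0^\infty|x_i-y^*|^2\dd t\le\gamma\int_0^\infty|w|^2\dd t+\gamma_0,
\]
where $\gamma_0$ does not depend on $w$.

(ii) If $w$ is bounded and $\bar w=\limsup_{t\to\infty}|w(t)|_\infty$, then $x$ is bounded, $\limsup_{t\to\infty}|x_i(t)-y^*|\le\gamma\bar w$, and
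\begin{align}\label{eq:gain}
\limsup_{k\to\infty}|x_i(t_k)-y^*|\le\max_{|\xi|_\infty\le\bar w}|H^\dagger\xi| .
\end{align}
\end{thm}
\pb
(i) By \eqref{eq:guard}, \eqref{eq:box}, and the Cauchy--Schwarz inequality,
\[
\eta_k^2\le\frac3{t_k^{3/2}}+\frac{3C_0^2A^2}{\Delta_{k-1}^2}+\frac3{\Delta_{k-1}}\int_{t_{k-1}}^{t_k}|w|^2\dd t .
\]
Put $\eta_k'=\Delta_k^{1/2}\eta_k$ and $R_k'=\Delta_k^{1/2}R_k$. By \eqref{eq:sched},
\[
\sum_{k\ge1}(\eta_k')^2\le6\int_0^\infty|w|^2\dd t+\gamma_1
\]
with $\gamma_1$ independent of $w$. From \eqref{eq:rec} we get $R_{k+1}'\le2^{-1/2}R_k'+C(\eta_k'+\eta_{k+1}')$. Since $2^{-1/2}<1$,
\[
\sum_{k\ge k_0}(R_k')^2\le C\Big(R_{k_0}^2+\sum_{k\ge k_0}(\eta_k')^2\Big).
\]
Square \eqref{eq:err}, integrate over $\mathcal I_k$, and sum over $k\ge k_0$. Use \eqref{eq:early} for $R_{k_0}$ and for the interval $[0,t_{k_0}]$, noting that $\eta_k\le C\eta_k'$ for $1\le k\le k_0$. This gives the integral bound.

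Since $\Delta_k\to\infty$, both $R_k$ and $\eta_k$ tend to zero, so $x_i\to y^*$. By \eqref{eq:sched}, $\sum_k(\ln t_k)^2/\Delta_k<\infty$. The Cauchy--Schwarz inequality then gives $\sum_kR_k\ln t_k<\infty$, so $v$ converges.

(ii) The sequence $(\eta_k)$ is bounded by \eqref{eq:guard}. Lemma \ref{lem:est}(a) and $s_k\to\infty$ give $\limsup\eta_k\le\bar w$. Now apply \eqref{eq:exact} and \eqref{eq:track}.
\pe

The bound \eqref{eq:gain} is optimal among solvers that are exact for every $z$, because a constant noise $\xi$ cannot be distinguished from a change of $z$ to $z+\xi$.

We next show that the exponent $\Omega/2$ is optimal. By an {\em algorithm} we mean any family of maps $X_t$ that send the full record $\tilde z|_{[0,t]}$ to a point of $\R^m$. It may be centralized and discontinuous, and it may know $H$, $\Omega$, and $A$.

\begin{thm}\label{thm:lower}
Let $\Omega\ge0$ and $A>0$, and let $\varphi$ be a positive function with $\varphi(t)\to0$. For every algorithm there are $z$, a disturbance $\e$, and times $T_l\to\infty$ such that, with $w=0$,
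\[
|X_{T_l}-y^*|\ge\varphi(T_l)e^{-\Omega T_l/2}\qquad\text{for all }l .
\]
Each component of $\e$ is a series of sinusoids whose frequencies exceed $\Omega$ and whose amplitudes sum to at most $A$.
\end{thm}
\pb
Choose $y_0$ with $|Hy_0|_\infty=1$. Put $\kappa_l=2\varphi(T_l)e^{-\Omega T_l/2}/|y_0|$, where $T_l$ increases so fast that
\[
\kappa_{l+1}\le\kappa_l/3,\qquad\sum_l\kappa_le^{1+\Omega T_l/2}\le A .
\]
Apply Lemma \ref{lem:flat} of Appendix \ref{app:flat} with $\tau=T_l/2$ and $\beta=\Omega+2/T_l$, and shift time by $T_l/2$. This gives a series $h_l$ of sinusoids that equals $1$ on $[0,T_l]$. Its frequencies exceed $\Omega$, and its amplitudes sum to at most $e^{1+\Omega T_l/2}$. For signs $\varsigma_l\in\{-1,1\}$, set
\[
y^*=y_0\sum_l\varsigma_l\kappa_l,\quad z=Hy^*,\quad\e=-Hy_0\sum_l\varsigma_l\kappa_lh_l .
\]
Then $\e$ has the stated form, and $\tilde z=Hy_0\sum_j\varsigma_j\kappa_j(1-h_j)$.

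On $[0,T_l]$ the terms with $j\ge l$ vanish. Hence $X_{T_l}$ depends only on $\varsigma_1,\dots,\varsigma_{l-1}$. We can therefore choose the signs in turn so that
\[
\Big|X_{T_l}-y_0\sum_{j\le l}\varsigma_j\kappa_j\Big|\ge\kappa_l|y_0| .
\]
Since $\sum_{j>l}\kappa_j\le\kappa_l/2$, we get $|X_{T_l}-y^*|\ge\kappa_l|y_0|/2$.
\pe

For $\Omega>0$ this disturbance satisfies Assumption \ref{ass:dist}. So no exponent above $\Omega/2$ can be guaranteed, even with a constant that depends on the disturbance. The case $\Omega=0$ shows that without a gap every algorithm can be made arbitrarily slow.

Finally, we show that a nonlinear step such as \eqref{alg:est} is necessary. It suffices to treat $H=1$, since one can feed a general solver the signal $Hy_0u(t)$ and read its output along $y_0$. A {\em linear algorithm of bounded gain} has the form $X_t=\int_{[0,t]}\tilde z\dd\mu_t$. Here the real measures $\mu_t$ have total variation at most some $B$, and $\mu_t([0,t])\to1$. Let $F_t(\w)=\int e^{\ii\w s}\dd\mu_t(s)$. A unit sinusoid of frequency $\w$ and worst phase changes $X_t$ by $|F_t(\w)|$. Its rejection exponent, taken along integer times, is
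\[
\Lambda(\w)=\liminf_{t\to\infty}\Big(-\frac1t\ln|F_t(\w)|\Big)\in[0,\infty].
\]

\begin{thm}\label{thm:linear}
Every linear algorithm of bounded gain satisfies
\[
\int_0^\infty\frac{\Lambda(\w)}{\w^2}\dd\w\le\frac\pi4,
\]
and equality is attained. In particular, there is no $c>0$ for which such an algorithm has $\Lambda(\w)\ge c\w$ for all $\w>0$.
\end{thm}
\pb
We use the classical logarithmic integral argument \cite{koosis}. If $f$ is analytic in a half-plane, continuous up to its boundary, and $|f|\le1$, then $\ln|f|$ is at most the Poisson integral of its boundary values. This applies to $F_t(\zeta)/B$ in the upper half-plane and to $e^{-\ii\zeta t}F_t(\zeta)/B$ in the lower one. Hence the subharmonic function
\[
U_t(\zeta)=t^{-1}\ln|e^{-\ii\zeta t/2}F_t(\zeta)/B|
\]
satisfies, for nonreal $\zeta$,
\[
U_t(\zeta)\le\frac{|{\rm Im}\,\zeta|}2+\frac{|{\rm Im}\,\zeta|}\pi\int_\R\frac{U_t(\w)}{|\zeta-\w|^2}\dd\w .
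\]
On $\R$, the function $U_t$ is even and nonpositive. On the circle $|\zeta|=r$, we have $|\zeta-\w|\le r+|\w|$, and the mean of $|{\rm Im}\,\zeta|$ is $2r/\pi$. The mean value inequality therefore gives
\[
U_t(0)\le\frac r\pi+\frac{4r}{\pi^2}\int_0^\infty\frac{U_t(\w)}{(r+\w)^2}\dd\w .
\]
Since $U_t(0)\to0$, Fatou's lemma yields $\int_0^\infty\Lambda(\w)(r+\w)^{-2}\dd\w\le\pi/4$. Letting $r\downarrow0$ proves the inequality.

For equality, take $\dd\mu_t(s)=K_{t/2,\beta}(s-t/2)\dd s$. By \eqref{eq:kaiser}, $\Lambda(\w)\ge\rho(\beta,\w)/2$, and
\[
\int_0^\infty\frac{\rho(\beta,\w)}{\w^2}\dd\w=1+\int_0^1\frac{1-\sqrt{1-s^2}}{s^2}\dd s=\frac\pi2 .
\]
The last claim holds because $\int_0^\infty\w^{-1}\dd\w$ diverges.
\pe

\section{Numerical example}\label{sec:ex}

We evaluate the guarantees on the four-node example of \cite{tang}. The numbers below come from the formulas above, not from a simulation. The data are
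\begin{align*}
H&=\begin{bmatrix}0.0479&0.7514&0.5931&0.1329\\0.0176&0.0724&0.2320&0.5721\end{bmatrix}^\top,\\
z&=\begin{bmatrix}10&20&30&40\end{bmatrix}^\top,
\end{align*}
so that $y^*\approx[22.33~~65.85]^\top$. To the unit-weight edges $(1,3)$, $(3,2)$, $(2,1)$, $(3,4)$, $(4,3)$ used there, we add $(4,1)$. This destroys weight balance.

If node $i$ suffers a sinusoid of frequency $0.5i$, as in \cite{tang}, any schedule with $q\ge1$ finds $y^*$ in finite time. Now replace the sinusoids by the square waves $\e_i(t)={\rm sgn}\sin(0.5it)$. They have infinitely many harmonics and belong to $\D(1/2,1)$. Theorem \ref{thm:main} guarantees every exponent below the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$n$&$1$&$3$&$9$&$99$&$\infty$\\\hline
$\lambda_n(1/2)$&$0.0078$&$0.070$&$0.162$&$0.240$&$0.25$
\end{tabular}
\end{center}
By Theorem \ref{thm:lower}, no algorithm guarantees more than $0.25$ on $\D(1/2,1)$. If the square waves are made ten times faster, the exponent for $n=\infty$ rises to $2.5$ with no retuning. By Theorem \ref{thm:linear}, no linear algorithm of bounded gain has $\Lambda(\w)\ge\w/2$ throughout $[0.5,5]$, because $\frac12\ln10>\frac\pi4$.

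\section{Conclusion}\label{sec:con}

Exact distributed least squares under measurement disturbances needs no model of the disturbance. A spectral gap $\Omega$ is enough for exponential convergence, and the optimal exponent $\Omega/2$ can be attained without knowing the gap. The same solver removes finitely many sinusoids in finite time and is robust to unstructured noise. Our fixed-memory solvers approach the optimal exponent but are not shown to reach it. We leave open whether a well-conditioned solver with fixed memory can do so.

\appendices

\section{Graph notions}\label{app:graph}

The adjacency matrix $\mathcal A=[a_{ij}]$ of $\G$ is nonnegative with zero diagonal. We have $a_{ij}>0$ exactly when $(j,i)$ is an edge, that is, when $i$ receives from $j$. The degrees are $d_i^{\rm in}=\sum_ja_{ij}$ and $d_i^{\rm out}=\sum_ja_{ji}$. The digraph is weight-balanced if they agree at every node. Put
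\[
L={\rm diag}(d^{\rm in})-\mathcal A,\qquad L_o={\rm diag}(d^{\rm out})-\mathcal A,
\]
so that $L{\bf1}=0$ and ${\bf1}^\top L_o=0$. Let $\G$ be strongly connected. By the Perron--Frobenius theorem, $0$ is an algebraically simple eigenvalue of both matrices, and their other eigenvalues have positive real parts. Moreover, there are positive vectors $\ell,p$ with $\ell^\top L=0$, $L_op=0$, and ${\bf1}^\top\ell={\bf1}^\top p=1$.

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

Write $L$ and $L_o$ also for $L\otimes I_m$ and $L_o\otimes I_m$. Let $E={\bf1}\otimes I_m$, $U=\ell\otimes I_m$, and $P=p\otimes I_m$. Let $\check H={\rm blkdiag}(H_1,\dots,H_N)$ and $Q=\check H^\top\check H$, so that $E^\top QE=H^\top H$. The residual
\[
r=(e,g)=(Lx,\ Qx-\check H^\top\hat z-L_ov)
\]
is linear in $(x,v,\hat z)$ and lies in $\mathcal R=\ker U^\top\times\R^{Nm}$. Along \eqref{alg:flow}, it satisfies $\dot r=(M_0+\alpha M_1)\phi_\alpha(r)$, where
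\[
M_0=-\begin{bmatrix}L&0\\Q&L_o\end{bmatrix},\qquad M_1=-\begin{bmatrix}0&L\\0&Q\end{bmatrix}.
\]
Both matrices map $\R^{2Nm}$ into $\mathcal R$.

{\em Step 1: the slow coordinate.} Let $J$ be the inverse of $L$ on $\ker U^\top$. Then $JL\xi=\xi-EU^\top\xi$ for all $\xi$. On $\mathcal R$, define
\[
\sigma(e,g)=E^\top(g-QJe).
\]
For the residual of $(x,v,\hat z)$, the identity $E^\top L_o=0$ gives
\[
\sigma(r)=H^\top H(U^\top x-H^\dagger\hat z).
\]
Together with $x=EU^\top x+Je$, this shows that $|x_i-H^\dagger\hat z|\le C|r|$.

For $r\in\mathcal R$ and $s\in\R^m$, direct substitution gives
\begin{align*}
&\sigma(M_0r)=0,\qquad M_0(0,Ps)=0,\qquad\sigma(0,Ps)=s,\\
&\sigma(M_1(0,Ps))=-E^\top QEU^\top Ps=-(\ell^\top p)H^\top Hs .
\end{align*}
Thus each $r\in\mathcal R$ splits uniquely as $r=(0,Ps)+f$, with $s=\sigma(r)$ and $f\in\ker\sigma$. Both subspaces in this splitting are invariant under $M_0$. By block triangularity, $M_0|_{\mathcal R}$ has the eigenvalue $0$ with algebraic multiplicity $m$, and its other eigenvalues have negative real parts. Hence $M_0$ is Hurwitz on $\ker\sigma$.

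{\em Step 2: the linear part.} Choose a positive definite $\Gamma$ on $\ker\sigma$ with $2f^\top\Gamma M_0f\le-|f|^2$. Set $V(r)=|s|^2+f^\top\Gamma f$ and $R=\sqrt{V(r)}$. Then $R$ is a seminorm in $(x,v,\hat z)$ and is equivalent to $|r|$. With $c_0=(\ell^\top p)\lambda_{\min}(H^\top H)>0$, the derivative of $V$ satisfies
\begin{multline*}
DV(r)(M_0+\alpha M_1)r\\
\le-|f|^2-2c_0\alpha|s|^2+C\alpha(|s||f|+|f|^2).
\end{multline*}
Use $C|s||f|\le c_0|s|^2+C^2|f|^2/(4c_0)$. For all small $\alpha$, the right-hand side is then at most
\[
-\tfrac12|f|^2-c_0\alpha|s|^2\le-2c_1\alpha|r|^2,
\]
where $c_1>0$ does not depend on $\alpha$.

{\em Step 3: the nonlinear part.} Let $\mu=1-\alpha^2\in[3/4,1)$. Concavity gives $0\le\theta^\mu-\theta\le1-\mu$ for $\theta\in[0,1]$. Applying this to the absolute values of the entries of $r/|r|$, for $r\ne0$, yields
\[
\phi_\alpha(r)=(1+|r|^{\mu-1})r+|r|^\mu\xi,\qquad|\xi|_\infty\le\alpha^2 .
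\]
Therefore
\[
\dot V\le-2c_1\alpha(|r|^2+|r|^{1+\mu})+C\alpha^2|r|^{1+\mu}.
\]
So there are $\alpha^*,c>0$ such that, for $\alpha\le\alpha^*$, the function $V$ is nonincreasing and
\begin{align}\label{eq:R}
\dot R\le-c\alpha(R+R^\mu)\qquad\text{whenever }R>0 .
\end{align}
This gives the exponential bound. While $R>0$, the function $Y=R^{\alpha^2}$ satisfies $\dot Y\le-c\alpha^3(Y+1)$. It therefore vanishes by time $\ln(1+Y(0))/(c\alpha^3)$, and $Y(0)\le1+R(0)$. Finally, $|\dot v|\le C(R+R^\mu)$, so integrating \eqref{eq:R} gives the bound on $\int|\dot v|$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:win}}\label{app:win}

Here constants depend only on $b$ and $\Omega$. Fix a Schwartz function $\psi$ such that $\F\psi=1$ on $[-b,b]$ and $\F\psi$ has compact support in $(-\Omega,\Omega)$. If $f$ is integrable with compact support, then $f*\psi$ is a test function in the definition of $\D(\Omega,A)$. Hence
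\begin{align}\label{eq:test}
\Big|\int f\e\Big|\le A\|f-f*\psi\|_{L_1}.
\end{align}
If $f$ is the indicator of an interval, then $\|f-f(\cdot-s)\|_{L_1}\le2|s|$. Since $\int\psi=1$, the right-hand side of \eqref{eq:test} is then at most $2A\int|s\psi(s)|\dd s$. This proves \eqref{eq:box}.

For \eqref{eq:win}, we may take $t=0$ by shift invariance. Let $f=K_{\tau,\beta}$ and
\[
\Phi=\F(f-f*\psi)=(1-\F\psi)G/G(0).
\]
The Cauchy--Schwarz inequality with weight $1+s^2$ and Plancherel's theorem give
\[
\|f-f*\psi\|_{L_1}\le\|\Phi\|_{L_2}+\|\Phi'\|_{L_2}.
\]
The function $\Phi$ vanishes on $[-b,b]$. Put $\chi=\beta-\rho(\beta,b)$. For $|\w|\ge b$, the number $\sqrt{\beta^2-\w^2}$ is imaginary or lies in $[0,\chi]$. From $G(\w)=\int_0^\tau\cosh(s\sqrt{\beta^2-\w^2})\dd s$ we obtain
\[
|G(\w)|\le\tau e^{\chi\tau},\qquad|G'(\w)|\le|\w|\tau^3e^{\chi\tau}.
\]
We use these bounds for $b\le|\w|\le2(1+\beta)$. For $|\w|\ge2(1+\beta)$, we have $G=\sin(\tau\zeta)/\zeta$ with $\zeta=\sqrt{\w^2-\beta^2}\ge|\w|/2$. There,
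\[
|G(\w)|\le2/|\w|,\qquad|G'(\w)|\le8\tau/|\w| .
\]
Thus the $L_2$ norms of $G$ and $G'$ on $\{|\w|\ge b\}$ are at most $C(1+\beta)^{3/2}\tau^3e^{\chi\tau}$. Finally, $\theta/\sinh\theta\le(1+2\theta)e^{-\theta}$ and $\tau\ge1$ give $1/G(0)\le2(1+\beta)e^{-\beta\tau}$. Inserting these bounds in \eqref{eq:test} proves \eqref{eq:win}. \hfill\IEEEQED

\section{A lemma on disturbances that imitate a constant}\label{app:flat}

The following identity is a dual form of the Dolph--Chebyshev extremal property \cite{dolph,maas}. We claim no novelty for it and include a proof for completeness.

\begin{lem}\label{lem:flat}
Let $\beta,\tau>0$ and $\w_l=\sqrt{\beta^2+l^2\pi^2/\tau^2}$. Then
\[
\sum_{l\in\mathbb Z}(-1)^l\frac{\beta\sinh\beta\tau}{\tau\w_l^2}\cos\w_lt=1\qquad(|t|\le\tau).
\]
The absolute values of the coefficients sum to $\cosh\beta\tau$.
\end{lem}
\pb
Fix $|t|\le\tau$ and consider the meromorphic function
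\[
\Psi(\zeta)=\frac{\cos(t\sqrt{\zeta^2+\beta^2})}{(\zeta^2+\beta^2)\sin\tau\zeta}.
\]
One of the two square roots lies within $\beta$ of $\zeta$, so the numerator is at most $e^{\tau(|{\rm Im}\,\zeta|+\beta)}$ in modulus. On the squares with vertices $(\pm1\pm\ii)(l+\frac12)\pi/\tau$, we have $|\sin\tau\zeta|\ge ce^{\tau|{\rm Im}\,\zeta|}$ with $c>0$ independent of $l\ge0$. Hence $\Psi=O(|\zeta|^{-2})$ on these squares as $l\to\infty$, and the residues of $\Psi$ sum to zero.

The residue at $l\pi/\tau$ is $(-1)^l\cos(\w_lt)/(\tau\w_l^2)$. The residue at each of $\pm\ii\beta$ is $-1/(2\beta\sinh\beta\tau)$. This proves the identity. The last claim follows from $\sum_{l\in\mathbb Z}\theta/(\theta^2+l^2\pi^2)=\coth\theta$ with $\theta=\beta\tau$.
\pe

\end{document}
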